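\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{fullpage}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\Prob{{\mathbb{P}}}
\def\d{{\,\mathrm{d}}}
\def\IMF{{\mathrm{IMF}}}
\def\ext{{\mathrm{ext}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Iterative Filtering of Gaussian Noise:\\ Outer Loop Convergence and a Filter Bank Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Experiments show that the Empirical Mode Decomposition and Iterative Filtering, although nonlinear, act on noise like a wavelet filter bank. We prove a law of this kind for discrete periodic Iterative Filtering, with each filter length computed from the number of extrema of the current remainder. The input consists of $n$ samples of Gaussian noise whose spectrum behaves like $|\xi|^\alpha$, $-2\le\alpha<2$. The algorithm stops when fewer than $K$ extrema remain, and our results hold with a probability that tends to one as $K$ grows, uniformly in $n$.

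For double convolution filters satisfying mild conditions, and any stopping criterion with a bounded number of inner iterations, the filter lengths grow geometrically and the algorithm generates a frame with bounds independent of $n$. Suppose in addition that the number of inner iterations is fixed, and that either the filter is close to a class containing the Gaussians, or it is sufficiently smooth and the length parameter is large. Then the ratios of successive lengths approach the solution $\rho$ of an explicit equation, there are $\log_\rho(n/K)+O(1)$ components, and their transfer functions approach the dilates of one wavelet. An example shows that a limit ratio need not exist for a general filter.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Measured signals contain noise, so the output of a decomposition method can be interpreted only if we know what the method does to noise alone. For a linear transform this is a short computation. It is a real problem for the Empirical Mode Decomposition (EMD) of Huang et al.\ \cite{huang1998}, which uses the extrema of a signal to split it into Intrinsic Mode Functions (IMFs).

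An answer was found numerically in 2004 by Flandrin, Rilling and Gon\c{c}alv\`es \cite{flandrin2004} and by Wu and Huang \cite{wu2004}. On noise, EMD behaves like a nearly dyadic filter bank. The number of IMFs is logarithmic in the number of samples, their spectra are dilates of one curve, and for white noise the energy of an IMF times its period is constant. These observations underlie the significance test of \cite{wu2004} and the ensemble EMD \cite{wu2009}. We are not aware of a proof of them for any method of this family in which the scales are selected by the data.

Iterative Filtering (IF), introduced by Lin, Wang and Zhou \cite{lin2009}, replaces the envelopes of EMD with a moving average whose length is inversely proportional to the number of extrema. Its inner loop, which extracts one IMF, is well understood \cite{cicone2016,ciconezhou}. Cicone and Zhou \cite{ciconezhou} began the study of the outer loop. They showed that there are finitely many significant IMFs when the spectrum lies in a compact band away from zero and the lengths are read off the spectrum, and they suggested that IF builds a frame adapted to the signal. Later work proves conservation of an $L^1$ Fourier energy \cite{imfogram} and separation of pure tones for suitably chosen lengths \cite{onetwo}. None of these results describes the lengths that the count of extrema actually produces. Cicone and Pellegrino \cite{mvfif} observed a quasi--dyadic filter bank for multivariate IF on white noise, and left open how it depends on the filter and on the length parameter.

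In this work we determine the behavior of the outer loop on Gaussian noise with a power law spectrum, down to the point where a large fixed number of extrema remains. Theorem \ref{thm:growth} gives geometric growth of the lengths and the frame property for general filters and bounded inner loops. Theorem \ref{thm:bank} gives the exact filter bank law for two classes of filters and a fixed number of inner iterations. Proposition \ref{pro:cycle} shows that the exact law fails for some filters.

Several of our tools have precedents. Lindeberg \cite{lindeberg} used Rice's formula to follow the density of extrema of noise under smoothing at prescribed scales. He and Kedem \cite{kedem} tuned a filter iteratively from counts of zero crossings in order to locate a tone. For a fixed Gaussian process, concentration of the number of zeros is proved in \cite{basu} and overcrowding estimates in \cite{priya}; the use of Gaussian concentration for such counts goes back to \cite{nazarov}. These results do not apply directly here, because each remainder is obtained with filters that depend on the same noise sample, and so need not be Gaussian. We prove instead a law of large numbers that holds simultaneously for all geometrically growing sequences of filters. It reduces the outer loop to a nonlinear renewal equation.

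Section \ref{sec:Setting} describes the algorithm and the noise. Section \ref{sec:Outer} treats the convergence of the outer loop, and Section \ref{sec:Bank} the self--similarity of the filter bank.

\section{DIF algorithm in the random setting}\label{sec:Setting}

As in \cite{ciconezhou}, signals are periodic with an odd number $n$ of samples, and filters are double convolutions. Fourier transforms use the kernel $e^{-2\pi i\xi x}$.

\begin{definition}\label{def:shape}
An even probability density $h$ on $\R$ is an \textbf{admissible shape}, with constant $A\ge1$, if $h\ge1/A$ on $[-\frac14,\frac14]$ and the variation of $h$ on $[t,\infty)$ is at most $Ae^{-t/A}$ for every $t\ge0$.
\end{definition}

Examples are the box on $[-\frac12,\frac12]$, which gives the triangular filter $w=h*h$, the smooth bumps that are positive on $(-\frac12,\frac12)$ and vanish outside, and the Gaussians. For an integer $l\ge4$ put
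\[
h_l(x)=\frac{h(x/l)}{\sum_{y\in\Z}h(y/l)}\quad(x\in\Z),\qquad w_l=h_l*h_l,
\]
and let $W_l$ be convolution with $w_l$ on $n$--periodic signals. Its eigenvalue at the frequency $q/n$ is $\widehat w_l(q/n)=\widehat h_l(q/n)^2\in[0,1]$.

\begin{definition}\label{def:noise}
Let $-2\le\alpha<2$ and $S(\xi)=|\xi|^\alpha S_0(\xi)$, with $S_0$ even, positive and Lipschitz on $[-\frac12,\frac12]$. \textbf{Gaussian noise with spectrum $S$} is the signal
\[
s(x)=\bar s+\frac1{\sqrt n}\sum_{0<|q|<n/2}\sqrt{S(q/n)}\,\gamma_q\,e^{2\pi iqx/n},
\]
where $\gamma_1,\gamma_2,\ldots$ are independent standard complex Gaussians, $\gamma_{-q}=\overline{\gamma_q}$, and the mean $\bar s$ is arbitrary.
\end{definition}

The case $S=1$ covers independent $N(0,1)$ samples. Periodic versions of fractional Gaussian noise ($\alpha=1-2H$), pink noise and Brownian noise are also included. We write $\beta=3+\alpha\in[1,5)$.

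Let $\ext(r)$ be the number of strict local extrema of $r$ in one period. Given $\nu>0$, the length rule of \cite{lin2009,ciconezhou} is
\begin{equation}\label{eq:rule}
\ell(k)=\max\left\{4,\ 2\left\lfloor \nu n/k\right\rfloor\right\},\qquad\text{so that}\qquad \nu n/k\le\ell(k)\le4+2\nu n/k .
\end{equation}
We have added the lower bound $4$ so that the moving average is never the identity. Algorithm \ref{algo} is the resulting Discrete Iterative Filtering (DIF) method.

\begin{algorithm}
\caption{\textbf{Discrete Iterative Filtering}, stopped below $K$ extrema}\label{algo}
\begin{algorithmic}
\STATE $r_0=s$, $j=0$
\WHILE{$\ext(r_j)\ge K$}
\STATE $j=j+1$, \ $l_j=\ell(\ext(r_{j-1}))$
\STATE the stopping criterion selects $N_j\in\{1,\ldots,\overline N\}$
\STATE $\IMF_j=(I-W_{l_j})^{N_j}r_{j-1}$, \ $r_j=r_{j-1}-\IMF_j$
\ENDWHILE
\STATE $M=j$
\end{algorithmic}
\end{algorithm}

The numbers $N_j$ may depend on the data in any way. The bound $\overline N$ can be a cap on the iterations. It is automatic if the inner loop stops when two successive iterates differ by less than $\delta\|r_{j-1}\|_2$, because of the identity $\max_{0\le t\le1}t(1-t)^N=N^N/(N+1)^{N+1}$ used in \cite{ciconezhou}. Choosing the number of iterations a priori from this identity gives the same $N_j=N$ at every step.

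A \emph{history} of length $j\ge0$ is any sequence $(l_i,N_i)_{1\le i\le j}$ with $l_i\in\{\ell(1),\ldots,\ell(n)\}$ and $1\le N_i\le\overline N$. We put $l_0=1$, $R_0=1$ and
\begin{equation}\label{eq:transfer}
m_i=1-(1-\widehat w_{l_i})^{N_i},\qquad R_j=m_1\cdots m_j,\qquad \psi_j=(1-m_j)R_{j-1}.
\end{equation}
Along the history followed by the algorithm, $\widehat r_j=R_j\widehat s$ and $\widehat{\IMF}_j=\psi_j\widehat s$. For any other history we define $r_j$ by the same formula.

Unless stated otherwise, positive constants $c,C$, and those implied by $O$ and $\asymp$, may depend on $A,S,\nu,\overline N$ and on the parameters of the statement at hand. They never depend on $n$, $K$, $j$ or the history.

\begin{lemma}\label{lem:filter}
Given an admissible shape, $l\ge4$ and $1\le N\le\overline N$, let $m=1-(1-\widehat w_l)^N$ and $\mu=1-(1-\widehat h^2)^N$. Then, with constants depending only on $A$ and $\overline N$:
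\begin{enumerate}
\item[(a)] $0\le m(\xi)\le G(l|\xi|)$ and $|m'(\xi)|\le Cl$ for $|\xi|\le\frac12$, where
$G(u)=1-\big(\frac{cu^2}{1+cu^2}\big)^{\overline N}\le C(1+u)^{-2}$;
\item[(b)] $|1-m(\xi)|\le C|l\xi|^2$ for real $\xi$, and for complex $\xi$ with $|l\xi|\le c$;
\item[(c)] $|m(\xi)-\mu(l\xi)|\le C|\xi|$ for real $\xi$.
\end{enumerate}
Moreover $0\le\mu(u)\le G(|u|)$, $|\mu'(u)|\le C$ and $1-\mu(u)\le Cu^2$ on $\R$.
\end{lemma}

\begin{proof}
A Riemann sum differs from the integral by at most the mesh times the variation. Hence $l^{-1}\sum_yh(y/l)=1+O(1/l)$, and this quantity is also at least $c$. It follows that $h_l$ dominates a fixed multiple of the uniform distribution on the integers $|x|\le l/4$, of which there are at least three. The usual bound on the Dirichlet kernel gives $|\widehat h_l(\xi)|\le1-c\min\{1,(l\xi)^2\}$ for $|\xi|\le\frac12$, and summation by parts gives $|\widehat h_l(\xi)|\le C/|l\xi|$. Thus $\widehat w_l(\xi)\le(1+c(l\xi)^2)^{-1}$, which is the first claim in (a). The derivative bound and (b) hold because $h_l$ is even and $\sum_xh_l(x)e^{c|x|/l}\le C$.

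The function $h(x)(1-\cos2\pi ux)$ has variation and integral $O(|u|)$. Its Riemann sum, with $u=l\xi$, gives $1-\widehat h_l(\xi)=1-\widehat h(u)+O(|u|/l)$, which proves (c). The bound $\mu\le G$ follows on letting $l\to\infty$, and the other two follow from the moments of $h$.
\end{proof}

\section{DIF outer loop convergence on noise}\label{sec:Outer}

For a fixed history, the mean number of extrema of $r_j$ is governed by the frequency
\begin{equation}\label{eq:Omega}
\Omega_j=\left(\frac{I_4(R_j)}{I_2(R_j)}\right)^{1/2},\qquad I_p(R)=\int_0^{1/2}\xi^{p+\alpha}R(\xi)^2\d\xi .
\end{equation}
We first show that the lengths grow geometrically if $l_{j+1}\asymp1/\Omega_j$. We then show that geometric growth forces the true number of extrema to be close to its mean. An induction combines the two facts.

\subsection{Growth of the filter lengths}

\begin{definition}\label{def:regular}
Let $B\ge2$ and $\theta=2^{-1/B}$. A sequence of positive numbers $l_0=1,l_1,\ldots,l_j$, or a history with these lengths, is \textbf{$B$--regular} if
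\[
l_i\le Bl_{i-1}\quad(1\le i\le j),\qquad l_i\le B\theta^{k-i}l_k\quad(0\le i\le k\le j).
\]
\end{definition}

We write $\Lambda_j=\max_{0\le i\le j}l_i$ and $L_j=(\sum_{i=0}^jl_i^2)^{1/2}$.

\begin{lemma}\label{lem:decay}
If $B\ge2$ and $\Lambda_i\le B\Lambda_{i-1}$ for $1\le i\le j$, then $R_j(\xi)\le C\exp(-c\log^2(1+\Lambda_j|\xi|))$ for $|\xi|\le\frac12$.
\end{lemma}

\begin{proof}
We may assume that $u=\Lambda_j|\xi|$ is large. For every integer $t\ge1$ with $B^t\le\sqrt u$, the interval $(B^{-t}\Lambda_j,B^{1-t}\Lambda_j]$ lies to the right of $l_0$ and contains the first length that exceeds its left endpoint. The corresponding factor of $R_j(\xi)$ is at most $G(\sqrt u)\le C/u$. There are at least $c\log u$ such factors.
\end{proof}

By Lemmas \ref{lem:filter} and \ref{lem:decay}, for a $B$--regular history, any $l\asymp l_j$ and $|u|\le l/2$ we have
\begin{equation}\label{eq:profile}
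1-Cu^2\le R_j(u/l)\le Ce^{-c\log^2(1+|u|)},\qquad \Big|\frac{\mathrm d}{\mathrm du}R_j(u/l)\Big|\le C .
\end{equation}

\begin{proposition}\label{pro:growth}
Given $0<a\le a'$, there is $B$ such that every history satisfying
\begin{equation}\label{eq:track}
a\le l_i\Omega_{i-1}\le a'\qquad(1\le i\le j)
\end{equation}
is $B$--regular. Moreover $L_j\le C\Lambda_j$, with $C$ depending only on $a,A,\alpha,\overline N$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:filter}(b), $R_i\ge\frac12$ on $[0,c/L_i]$. Since $R_i\le1$, at least half of the integral $I_2(R_i)$ comes from $\xi\ge cI_2(R_i)^{1/\beta}$. Therefore
\begin{equation}\label{eq:lower}
I_2(R_i)\ge cL_i^{-\beta},\qquad \Omega_i\ge c/L_i .
\end{equation}
Suppose that $p+1\ge3$ of the lengths $l_1,\ldots,l_j$ lie in an octave $(t/2,t]$, and let $l_{i+1}$ be the last of them. Then $R_i(\xi)\le G(t\xi/2)^p$ and $\Omega_i\ge a/t$. Splitting $I_4(R_i)$ at $\xi=a/(2t)$ gives
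\begin{equation}\label{eq:split}
a^2\le t^2\Omega_i^2\le\frac{a^2}4+C\Big(\frac{L_j}t\Big)^{\beta}G(a/4)^{2p-4}\int_0^\infty u^{\beta+1}G(u/2)^4\d u .
\end{equation}
The integral is finite and $G(a/4)<1$. Hence
\begin{equation}\label{eq:octave}
\#\{1\le i\le j:\ t/2<l_i\le t\}\le C\big(1+\log(L_j/t)\big)\qquad(0<t\le L_j).
\end{equation}
Summing over $t=2^{-k}\Lambda_j$ gives $L_j^2\le C\Lambda_j^2(1+\log(L_j/\Lambda_j))$, and so $L_j\le C\Lambda_j$. We have not used $a'$ so far. The same bounds hold for every initial part of the history.

Now \eqref{eq:track} and \eqref{eq:lower} give $l_{i+1}\le CL_i\le C\Lambda_i$. Lemma \ref{lem:decay} then gives $I_4(R_i)\le C\Lambda_i^{-\beta-2}$. Thus $\Omega_i\le C/\Lambda_i$ and $l_{i+1}\ge c\Lambda_i$. We conclude that $l_{i+1}\asymp l_i\asymp\Lambda_i\asymp L_i$.

Finally, if $\Lambda_{i+p}\le2\Lambda_i$, then $l_{i+1},\ldots,l_{i+p}$ all lie in $[c\Lambda_i,2\Lambda_i]$, and \eqref{eq:octave}, with $i+p$ in place of $j$, gives $p\le C$. So $\Lambda_i$ doubles within a bounded number of steps.
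\end{proof}

\subsection{Number of extrema of the remainders}

In this subsection $B$ is fixed and $T_1$ is a sufficiently large constant, which may depend on $B$. For a fixed history we put $\kappa_j=\E\,\ext(r_j)/n$.

\begin{lemma}\label{lem:rice}
There are $c_S,C_S>0$, depending only on $S$, such that every $B$--regular history with $n/l_j\ge T_1$ satisfies
\[
c_S\Omega_j\le\kappa_j\le C_S\Omega_j,\qquad \kappa_j=2\Omega_j\big(1+O(1/l_j+l_j/n)\big),\qquad \Omega_j\asymp1/l_j .
\]
\end{lemma}

\begin{proof}
Two centered jointly Gaussian variables with correlation $t$ have opposite signs with probability $\pi^{-1}\arccos t$. Applied to consecutive increments of $r_j$, this gives the discrete Rice formula
\[
\sin^2\frac{\pi\kappa_j}2=\frac{\Sigma_4}{\Sigma_2},\qquad \Sigma_p=\sum_{0<q<n/2}\sin^p(\pi q/n)\,S(q/n)R_j(q/n)^2 .
\]
Put $l=l_j$. Then $l^{p+\alpha+1}\Sigma_p/n$ is a Riemann sum, with mesh $l/n$, of
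\[
u^{p+\alpha}R_j(u/l)^2\cdot\Big(\frac{\sin(\pi u/l)}{u/l}\Big)^pS_0(u/l),\qquad0<u\le l/2 .
\]
By \eqref{eq:profile}, for $p=2,4$ this function has variation $O(1)$ and integral $\asymp1$. Its second factor lies between positive constants depending only on $S$, and equals $\pi^pS_0(0)+O(u/l)$. The three claims follow.
\end{proof}

We now make the count uniform over histories. Fix a power of two $\Lambda\ge1$, and put $T=n/\Lambda$ and $z=\log T$. Let $\mathcal H$ be the finite set of $B$--regular histories, of any length $j$, with $\Lambda\le l_j<2\Lambda$. To each of them we attach the $T$--periodic stationary Gaussian process
\begin{equation}\label{eq:f}
f(y)=T^{-1/2}\sum_{0<|q|<n/2}b(q/T)R_j(q/n)\,\gamma_q\,e^{2\pi iqy/T},\qquad
b(u)=\Lambda^{1+\alpha/2}(e^{2\pi iu/\Lambda}-1)\sqrt{S(u/\Lambda)} .
\end{equation}
For integer $x$ we have $f(x/\Lambda)=\Lambda^{\beta/2}(r_j(x+1)-r_j(x))$. Hence $\ext(r_j)$ is the number of sign changes of $f$ along one period of the lattice $\Lambda^{-1}\Z$. Since $|b(u)|\asymp|u|^{1+\alpha/2}$, for $T\ge T_1$ the variance of $f(y)$ is $\asymp1$, and those of $f'(y)$ and $f''(y)$ are $O(1)$. In particular, almost surely no $f$ vanishes at a lattice point.

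The main danger is that some history makes $f$ almost flat on an interval, where it could have very many zeros. A union bound over $\mathcal H$ cannot exclude this uniformly in $n$, since the size of $\mathcal H$ is not bounded in terms of $T$. However, the recent steps of a history involve few choices, and the old steps act on $f$ essentially through a few Taylor coefficients.

\begin{lemma}\label{lem:classes}
For $T\ge T_1$ there are a number $\varepsilon$ with $\log(1/\varepsilon)\asymp z^{1.7}$ and a deterministic partition of $\mathcal H$ into at most $\exp(Cz^{2.5})$ classes with the following properties. If $f$ and $\tilde f$ come from the same class, then $\E|f(y)-\tilde f(y)|\le\varepsilon$. Outside an event of probability $\exp(-cz^{2.5})$, for all histories in $\mathcal H$:
\begin{enumerate}
\item[(a)] $\|f^{(p)}\|_\infty\le1/\varepsilon$, and $\|f^{(p)}-\tilde f^{(p)}\|_\infty\le\varepsilon$ within each class, for $0\le p\le3$;
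\item[(b)] $f$ has at most $\exp(Cz^{0.9})$ zeros in any interval of length one.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J=\lceil z^{0.9}\rceil$, $D=\lceil z^{0.8}\rceil$ and $P=8D$. Let $U=c\theta^{-J}$, with $c$ small, and $\varepsilon=U^{-D/2}$.

\emph{The classes.} The last $J$ lengths of a history are at least $B^{-J}\Lambda$. By \eqref{eq:rule}, each has at most $1+2\nu TB^J$ possible values. So there are at most $\exp(Cz^{1.9})$ possibilities for the last $J$ steps. The same bound holds for the number of histories with $j\le J$, and each of these forms its own class.

For $j>J$ write $R_j(u/\Lambda)=R^{\rm new}(u)R^{\rm old}(u)$, where $R^{\rm new}$ contains the last $J$ factors. By regularity and Lemma \ref{lem:filter}(b), $R^{\rm old}$ is holomorphic and bounded by $2$ on the disc $|u|\le U$. Its Taylor coefficients $t_k$ are therefore bounded by $2U^{-k}$. For all real $u$,
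\[
\Big|R^{\rm old}(u)-\sum_{k<D}t_ku^k\Big|\le(4+2D)(2|u|/U)^D .
\]
For $|u|\le U/2$ this follows by summing the tail, and for $|u|>U/2$ from $0\le R^{\rm old}(u)\le1$. We put two histories in the same class if they share their last $J$ steps and the integers $\lfloor U^Dt_k\rfloor$, $k<D$. The number of classes is at most
\[
\exp(Cz^{1.9})(6U^D)^D\le\varepsilon^{-3D}\le\exp(Cz^{2.5}).
\]

\emph{Proof of (a).} Within a class the functions $R^{\rm old}$ differ by at most $C^DU^{-D}(1+|u|)^D$. Since $10D\le J$, for $|u|\le\Lambda/2$ we have
\[
R^{\rm new}(u)\le\prod_{k<10D}G(B^{-k}|u|)\le e^{CD^2}(1+|u|)^{-20D}.
\]
By \eqref{eq:profile}, the last bound also holds for $R_j(u/\Lambda)$, for every history in $\mathcal H$. Outside an event of probability $e^{-T}$ we have $|\gamma_q|\le T+|q|$ for all $q$. Summing absolute values in \eqref{eq:f}, we obtain for $p\le2P$
\begin{equation}\label{eq:close}
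\|f^{(p)}\|_\infty\le T^2e^{CD^2}\le1/\varepsilon,\qquad
\|f^{(p)}-\tilde f^{(p)}\|_\infty\le T^2e^{CD^2}U^{-D}\le\varepsilon .
\end{equation}
Here we used $z+D^2=o(z^{1.7})$. The same sum bounds $\E|f(y)-\tilde f(y)|$.

\emph{Proof of (b).} For a fixed history and $v\in\R^P$, the variance of $\sum_{p<P}v_pf^{(p)}(y)$ is
\[
T^{-1}\sum_q|b(q/T)|^2R_j(q/n)^2\,|Q(q/T)|^2,\qquad Q(u)=\sum_{p<P}v_p(2\pi iu)^p .
\]
By \eqref{eq:profile} we can choose $P$ points $q/T$ in a fixed small interval, separated by $c/P$, at which $|b|R_j\ge c$. Lagrange interpolation bounds $|v|$ by $(CP)^P$ times the maximum of $|Q|$ at these points. So the covariance matrix of $(f^{(p)}(y))_{p<P}$ has smallest eigenvalue at least $T^{-1}(CP)^{-2P}\ge\varepsilon^{1/2}$. Bounding the Gaussian density, we get
\[
\Prob\Big(\max_{p<P}|f^{(p)}(y)|\le3\varepsilon\Big)\le(6\varepsilon^{3/4})^{P}.
\]
Apply this to one representative of each class, at each point of a grid of mesh $\varepsilon^2$ in $[0,T]$. The total probability is at most $\varepsilon^{-3D-3}(6\varepsilon^{3/4})^{8D}\le\varepsilon^D$. Outside this event, \eqref{eq:close} gives
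\begin{equation}\label{eq:notflat}
\max_{p<P}|f^{(p)}(y)|\ge\varepsilon\qquad\text{for all $y$ and all histories in $\mathcal H$.}
\end{equation}
Suppose an interval of length $t\le1$ contains $2P$ zeros of $f$. By Rolle's theorem each $f^{(p)}$, $p<2P$, vanishes in it. Hence $|f^{(p)}|\le t^{2P-p}\|f^{(2P)}\|_\infty\le t^P/\varepsilon$ there for $p<P$. By \eqref{eq:notflat}, $t\ge\varepsilon^{2/P}=U^{-1/8}$. A unit interval therefore contains at most $CPU^{1/8}\le\exp(Cz^{0.9})$ zeros.
\end{proof}

\begin{proposition}\label{pro:LLN}
Given $T_0\ge T_1$, with probability at least $1-2\exp(-\log^2T_0)$ every $B$--regular history with $n/l_j\ge T_0$ satisfies
\[
|\ext(r_j)-n\kappa_j|\le2(n/l_j)^{0.96}.
\]
\end{proposition}

\begin{proof}
It is enough to prove the bound $T^{0.96}$ on $\mathcal H$ with failure probability at most $e^{-z^2}$, and then to sum over the powers of two $\Lambda\le n/T_0$.

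We work on the event of Lemma \ref{lem:classes}. A Gaussian tail bound for the representatives on a grid of mesh $\varepsilon^2$, together with (a), shows that $\|f''\|_\infty\le T^{1/40}$ for all histories, except with probability $\exp(-cT^{1/20})$.

Put $d=\lceil T^{-1/10}\Lambda\rceil$, $\tau=d/\Lambda$ and $\eta=T^{-3/20}$. Then $T^{-1/10}\le\tau\le1$, and $\tau\le2T^{-1/10}$ if $d>1$. Divide $[0,T]$ into at most $2T/\tau$ cells $[y_i,y_{i+1}]$ of length $\tau$, the last one possibly shorter. Their endpoints are lattice points. With $\chi(v)=\max\{-1,\min\{1,v/\eta\}\}$ define
\[
X=\sum_i\frac{1-\chi(f(y_i))\chi(f(y_{i+1}))}2,\qquad Y=\sum_i\big(2-|f(y_i)|/\eta\big)_+ .
\]

Consider a cell with $|f|>\eta$ at both ends. If $d>1$, it contains at most one zero, since two zeros would give $|f(y_i)|\le\tau^2\|f''\|_\infty\le\eta$. So, for every $d$, its term in $X$ equals its number of lattice sign changes. There are at most $2Y$ other cells, and Lemma \ref{lem:classes}(b) gives
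\begin{equation}\label{eq:ZX}
|\ext(r_j)-X|\le\exp(Cz^{0.9})\,Y .
\end{equation}

Next we compute the means. Since $f(y)$ has a bounded density, $\E Y\le C\eta T/\tau\le CT^{0.95}$. The number $X^\circ$ of cells with opposite signs at their ends satisfies $|X-X^\circ|\le2Y$. If $d=1$, then $\E X^\circ=n\kappa_j$. If $d>1$, we use that for $0<t\le1$, with norms in $L^2(\Prob)$,
\[
\Prob(f(0)f(t)<0)=\frac2\pi\arcsin\frac{\|f(t)-f(0)\|}{2\|f(0)\|}=\frac t\pi\,\frac{\|f'(0)\|}{\|f(0)\|}+O(t^2).
\]
Summing over the cells, and over the lattice intervals, gives $\E X^\circ=n\kappa_j+O(T\tau)$. In both cases $\E X=n\kappa_j+O(T^{0.95})$.

Finally we bound the fluctuations. Since $\alpha\ge-2$, Parseval's identity and \eqref{eq:profile} give
\[
\sum_if(y_i)^2\le\frac C\tau\int_0^T(f^2+f'^2)\d y\le\frac C\tau\sum_{0<q<n/2}|\gamma_q|^2 .
\]
The process $f$ is linear in $(\gamma_q)$. By the Cauchy--Schwarz inequality, $X$ and $Y$ are Lipschitz functions of $(\gamma_q)$ with constant $C\sqrt T/(\eta\tau)\le CT^{3/4}$. An $L$--Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$ \cite{blm}. So, except with probability $\exp(Cz^{2.5}-cT^{0.3})$, both $X$ and $Y$ are within $T^{0.9}$ of their means for all representatives. Within a class, $X$, $Y$ and their means vary by at most $C\varepsilon T/(\eta\tau)\le1$. Now \eqref{eq:ZX} gives $|\ext(r_j)-n\kappa_j|\le\exp(Cz^{0.9})T^{0.95}\le T^{0.96}$.
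\end{proof}

\subsection{Convergence and the frame property}

\begin{theorem}[Outer loop convergence]\label{thm:growth}
Given an admissible shape, $\nu>0$, $\overline N\ge1$ and a spectrum $S$ as in Definition \ref{def:noise}, there are constants $B,c,C$ with the following property. Let $2\le K\le n$ and apply Algorithm \ref{algo} to Gaussian noise with spectrum $S$.

Then, with probability at least $1-Ce^{-c\log^2K}$, for all choices of the $N_j\le\overline N$ simultaneously:
\begin{enumerate}
\item[(i)] the algorithm stops, its history is $B$--regular, and $l_M\asymp n/K$; in particular
\[
c\log(n/K)-C\le M\le C\log(n/K)+C;
\]
\item[(ii)] the translates of the impulse responses of $\psi_1,\ldots,\psi_M$ and $\psi_{M+1}:=R_M$ form a frame of $\R^n$ with bounds $c$ and $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put
\begin{equation}\label{eq:aa}
a=\nu/(2C_S),\qquad a'=2+4\nu/c_S,\qquad T_0=K/(4+2\nu),
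\end{equation}
and take $B$ from Proposition \ref{pro:growth}. This is not circular, because $c_S$ and $C_S$ do not depend on $B$. We may assume that $K$ is large, since otherwise the claim is empty for large $C$. On the event of Proposition \ref{pro:LLN}, Lemma \ref{lem:rice} shows that every $B$--regular history with $n/l_j\ge T_0$ satisfies
\begin{equation}\label{eq:factor2}
\tfrac12n\kappa_j\le\ext(r_j)\le2n\kappa_j .
\end{equation}

We show by induction that the history of the algorithm satisfies \eqref{eq:track} and $n/l_j\ge T_0$. This is clear for $j=0$. If it holds for $j$, then the history is $B$--regular and \eqref{eq:factor2} applies. Suppose the algorithm continues. Then \eqref{eq:rule}, Lemma \ref{lem:rice} and $\Omega_j\le\frac12$ give $a\le l_{j+1}\Omega_j\le a'$. Also $\ext(r_j)\ge K$, so $l_{j+1}\le4+2\nu n/K\le n/T_0$. This completes the induction.

The lengths grow geometrically and stay below $n/T_0$, so the algorithm stops. At that time $K>\ext(r_M)\asymp n/l_M$. This proves (i).

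The functions $\psi_1,\ldots,\psi_{M+1}$ are nonnegative and sum to one, so $\sum\psi_j^2\le1$. By Lemma \ref{lem:filter}(b) and \eqref{eq:profile}, $\psi_j(\xi)\le C\min\{|l_j\xi|^2,|l_j\xi|^{-2}\}$ for $j\le M$. Regularity then gives $\sum\psi_j^{1/2}\le C$. By H\"older's inequality,
\[
1=\sum_j\psi_j\le\Big(\sum_j\psi_j^{1/2}\Big)^{2/3}\Big(\sum_j\psi_j^2\Big)^{1/3}.
\]
Hence $\sum\psi_j^2\ge c$ at every frequency, and (ii) follows from Parseval's identity.
\end{proof}

Part (ii) confirms, for noise, the frame interpretation suggested in \cite{ciconezhou}. Its content is that the bounds do not depend on $n$; the partition of unity alone gives only the lower bound $1/(M+1)$. By part (i), the FFT implementation of \cite{ciconezhou} needs $O(\log n)$ transforms on such an input.

\section{Self--similarity of the DIF filter bank}\label{sec:Bank}

From now on $N_j=N=\overline N$ for all $j$, and $\mu=1-(1-\widehat h^2)^N$.

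\subsection{The limit wavelet and a renewal estimate}

If the lengths formed an infinite geometric sequence with ratio $\rho>1$, the remainder $r_{j-1}$ and the $j$--th IMF would correspond, in the variable $u=l_j\xi$, to the transfer functions
\begin{equation}\label{eq:wavelet}
\Phi_\rho(u)=\prod_{k\ge1}\mu(\rho^{-k}u),\qquad \Psi_\rho(u)=(1-\mu(u))\Phi_\rho(u)=\Phi_\rho(u)-\Phi_\rho(\rho u).
\end{equation}
The function $\Psi_\rho$ decays faster than any power, vanishes to order $2N$ at zero, and satisfies $\sum_{k\in\Z}\Psi_\rho(\rho^ku)=1$ for $u\ne0$. It is thus the Fourier transform of a smooth wavelet with $2N$ vanishing moments. By Lemma \ref{lem:rice}, consistency with the length rule requires
\begin{equation}\label{eq:rho}
V(\rho)=\nu,\qquad\text{where}\qquad V(\rho)^2=\frac{\int_0^\infty u^{4+\alpha}\Phi_\rho(u)^2\d u}{\int_0^\infty u^{2+\alpha}\Phi_\rho(u)^2\d u}.
\end{equation}

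\begin{lemma}\label{lem:rho}
Equation \eqref{eq:rho} has a solution. All its solutions lie in a compact subset of $(1,\infty)$ that depends only on $A,\alpha,N,\nu$.
\end{lemma}

\begin{proof}
The function $V$ is continuous by dominated convergence. Since $1-Cu^2/(\rho^2-1)\le\Phi_\rho(u)\le1$, the argument for \eqref{eq:lower} shows that the denominator in \eqref{eq:rho} is at least $c(\rho^2-1)^{\beta/2}$, and that $V(\rho)\ge c(\rho^2-1)^{1/2}$. For $\rho$ near $1$, put $p=\lfloor\log2/\log\rho\rfloor$. Then $\Phi_\rho(u)\le G(u/2)^p$. As in \eqref{eq:split}, $V(\rho)^2\le t^2+Cp^{\beta/2}G(t/2)^{2p-4}$ for every $t>0$. So $V\to0$ as $\rho\to1$ and $V\to\infty$ as $\rho\to\infty$, uniformly over the shapes with constant $A$.
\end{proof}

To show that the geometric sequence attracts the true lengths we need a stability estimate for linear recursions with memory. Its proof follows the classical coupling proof of the renewal theorem.

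\begin{lemma}\label{lem:renewal}
Given $c_1,\theta\in(0,1)$ and $C_1>0$, there are $\zeta>0$, $\sigma\in(0,1)$ and $C$, depending only on these numbers, with the following property. Suppose that
\[
y_j=\sum_{i=0}^{j-1}(p_{ji}+b_{ji})y_i+e_j\qquad(1\le j\le M),
\]
where
\[
\sum_ip_{ji}=1,\quad p_{j,j-1}\ge c_1,\quad0\le p_{ji}\le C_1\theta^{j-i},\qquad \sum_ib_{ji}=0,\quad|b_{ji}|\le\zeta\theta^{j-i}.
\]
Then $\Delta_j=|y_j-y_{j-1}|$ satisfies $\Delta_j\le C\sum_{t=1}^j\sigma^{j-t}|e_t|$.
\end{lemma}

\begin{proof}
Assume first that $b=0$. Consider the Markov chain that jumps from $j$ to $i<j$ with probability $p_{ji}$ and stops at $0$. If $v_k(j)$ is the probability of visiting $k$ when starting from $j$, then
\[
y_j=y_0+\sum_{k=1}^jv_k(j)e_k .
\]
Start the chain at $j\ge t$, and let $X_t$ be its first position in $[0,t]$. Each site is visited at most once, so for $r\ge1$
\[
\Prob(X_t\le t-r)\le\sum_{k>t}\sum_{i\le t-r}C_1\theta^{k-i}\le C_2\theta^r .
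\]
Choose $r_0\ge1$ with $C_2\theta^{r_0}\le\frac12$. By this bound at the level $t+r_0$, the chain visits $[t,t+r_0]$ with probability at least $\frac12$. From there it can descend to $t$ by unit steps. Hence $\Prob(X_t=t)\ge\pi_0:=c_1^{r_0}/2$.

Fix $k$, and let $\omega_t$ be the oscillation of $v_k$ on $[t,M]$. For $j\ge t\ge k$ we have $v_k(j)=\E\,v_k(X_t)$. Running independent chains from $j,j'\ge t$ gives
\[
|v_k(j)-v_k(j')|\le\sum_{r=1}^tq_r\,\omega_{t-r},\qquad q_r=\Prob(\min\{X_t,X_t'\}=t-r).
\]
Here $\sum_{r\ge1}q_r\le1-\pi_0^2$ and $q_r\le2C_2\theta^r$. So there is a fixed $\sigma_0\in(\theta,1)$ for which $\sum q_r\sigma_0^{-r}\le1$. The bound $\omega_t\le\sigma_0^{t-k}$ is trivial for $t\le k$ and follows for $t>k$ by induction. This proves the lemma for $b=0$, with $\sigma=\sigma_0$.

In general we add $\sum_ib_{ji}y_i=\sum_ib_{ji}(y_i-y_{j-1})$ to $e_j$. Its modulus is at most $C\zeta\sum_{t<j}\theta^{j-t}\Delta_t$. Therefore
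\[
\Delta_j\le C\sum_{t\le j}\sigma_0^{j-t}|e_t|+C\zeta\sum_{t<j}\sigma_0^{j-t}\Delta_t .
\]
The discrete Gronwall inequality gives the claim with $\sigma=\sigma_0(1+C\zeta)$, which is less than $1$ for small $\zeta$.
\end{proof}

\subsection{Convergence to the wavelet filter bank}

\begin{definition}\label{def:concave}
An admissible shape $h$ is \textbf{scale--concave} if $\widehat h>0$ and $t\mapsto\log\widehat h(e^t)$ is concave.
\end{definition}

Gaussian and Laplace densities are scale--concave. So are all the even P\'olya frequency densities, whose transforms have the form $e^{-a_0u^2}\prod_{k\ge1}(1+a_ku^2)^{-1}$ with $a_k\ge0$ \cite{schoenberg}.

For $0<v\le\infty$, let
\[
\mathcal E_j(v)=\frac2n\sum_{0<q<n/2,\ \ l_jq/n\le v}S(q/n)\,\psi_j(q/n)^2\,|\gamma_q|^2 .
\]
This is the energy per sample of $\IMF_j$ in the band $|\xi|\le v/l_j$. In particular $\mathcal E_j(\infty)=\|\IMF_j\|_2^2/n$.

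\begin{theorem}[Filter bank law]\label{thm:bank}
Given a spectrum $S$ as in Definition \ref{def:noise}, a fixed number $N$ of inner iterations, $\nu>0$ and an admissible shape $h$ with constant $A$, assume one of the following:
\begin{enumerate}
\item[(H1)] $\|h-h_0\|_{L^1}\le\zeta_0$, where $h_0$ is scale--concave with the same constant $A$, and $\zeta_0=\zeta_0(h_0,A,S,N,\nu)>0$ is sufficiently small;
\item[(H2)] $h$ is Lipschitz, $h'$ has bounded variation, and $\nu\ge\nu_0(h,S,N)$ is sufficiently large.
\end{enumerate}

Then \eqref{eq:rho} has a unique solution $\rho$, and there are $c,C>0$ such that the following holds for $2\le K\le n$. With probability at least $1-Ce^{-c\log^2K}$, the output of Algorithm \ref{algo} on Gaussian noise with spectrum $S$ satisfies
\begin{equation}\label{eq:count}
\Big|M-\frac{\log(n/K)}{\log\rho}\Big|\le C
\end{equation}
and, for all $1\le j\le M$, with $\varepsilon_j=l_j^{-c}+(l_j/n)^c$,
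\begin{gather}
l_j\asymp\rho^j,\qquad |l_j/l_{j-1}-\rho|\le C\varepsilon_j,\label{eq:ratio}\\
\sup_{|\xi|\le1/2}|\psi_j(\xi)-\Psi_\rho(l_j\xi)|\le C\varepsilon_j,\label{eq:collapse}\\
\sup_{0<v\le\infty}\Big|\,l_j^{1+\alpha}\mathcal E_j(v)-2S_0(0)\int_0^vu^\alpha\Psi_\rho(u)^2\d u\Big|\le C\varepsilon_j.\label{eq:energy}
\end{gather}
\end{theorem}

\begin{proof}
Let $\rho$ be any solution of \eqref{eq:rho}, and work on the event used in the proof of Theorem \ref{thm:growth}. By Lemma \ref{lem:rho} we may enlarge $B$, still depending only on $A,S,N,\nu$, so that $(\rho^j)$ is $B$--regular. The exponent $c$ in $\varepsilon_j$ will be decreased finitely many times.

\emph{Step 1: a recursion for the lengths.} Put $g=\mu^2$. For $j\ge4$ and $x=(x_1,\ldots,x_{j-1})$ define
\[
F_j(x)=\log\nu+\frac12\log\frac{\mathcal I_2(x)}{\mathcal I_4(x)},\qquad
\mathcal I_p(x)=\int_0^\infty\xi^{p+\alpha}\prod_{i=1}^{j-1}g(e^{x_i}\xi)\d\xi .
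\]
By \eqref{eq:rule}, Lemma \ref{lem:rice} and Proposition \ref{pro:LLN}, $\log(l_j\Omega_{j-1}/\nu)=O(\varepsilon_j)$. Put $l=l_{j-1}$. For $0\le u\le l/2$, Lemma \ref{lem:filter}(c) shows that $R_{j-1}(u/l)^2$ and $\prod_ig(l_iu/l)$ differ by at most $Cju/l$. Their last three factors show that both are $O((1+u)^{-12})$, and for the second product this holds for all $u\ge0$. So the difference is at most $C(ju/l)^{1/10}(1+u)^{-10}$. Since $j\le C\log(2l)$, integration gives
\[
\log l_j=F_j(\log l_1,\ldots,\log l_{j-1})+O(\varepsilon_j).
\]
Omitting the factors with $k\ge j$ from $\Phi_\rho$ changes the integrals in \eqref{eq:rho} by $O(\rho^{-2j})$. As $l_j\le B^j$, this is $O(\varepsilon_j)$, and so
\[
j\log\rho=F_j(\log\rho,\ldots,(j-1)\log\rho)+O(\varepsilon_j).
\]
Put $y_j=\log(l_j/\rho^j)$ and subtract. We obtain
\begin{equation}\label{eq:linear}
y_j=\sum_{i<j}a_{ji}y_i+e_j,\qquad|e_j|\le C\varepsilon_j .
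\end{equation}
Here $a_{j0}=0$, and $a_{ji}$ is the average of $\partial_iF_j$ over the segment joining the two arguments. Adding a constant to all the $x_i$ adds the same constant to $F_j$, so $\sum_ia_{ji}=1$. For $j\le3$, \eqref{eq:linear} holds with $a_{j,j-1}=1$ and the other coefficients zero; for these rows we take $p_{ji}=a_{ji}$ below.

Regularity is a convex condition on the logarithms of the lengths, so $(e^{x_i})$ is $B$--regular along the segment. With $t_i=e^{x_i-x_{j-1}}$,
\begin{equation}\label{eq:partial}
\partial_i\log\mathcal I_p=t_i\,\frac{\int_0^\infty u^{p+\alpha+1}g'(t_iu)\prod_{k\ne i}g(t_ku)\d u}{\int_0^\infty u^{p+\alpha}\prod_kg(t_ku)\d u}.
\end{equation}
The denominator is at least $c$. In the numerator at least two of the last three factors remain, so the integrand is bounded by $Cu^{p+\alpha+1}(1+u)^{-8}$. This is integrable because $\alpha<2$. Hence $|\partial_iF_j|\le Ct_i\le C\theta^{j-i}$.

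\emph{Step 2: Lemma \ref{lem:renewal} applies under (H1).} Define $\mu_0,g_0,F_j^0$ from $h_0$. Let $p_{ji}$ be the average of $\partial_iF_j^0$ over the same segment, and put $b_{ji}=a_{ji}-p_{ji}$. As above, $\sum_ip_{ji}=1$ and $|p_{ji}|\le C\theta^{j-i}$.

The function $Q(v)=1-(1-v)^N$ satisfies $vQ'(v)/Q(v)=N/\sum_{k=0}^{N-1}(1-v)^{-k}$, which is positive and nonincreasing on $(0,1)$. Thus $\log Q(e^t)$ is increasing and concave. It follows that $\log\mu_0(e^t)=\log Q(\widehat h_0(e^t)^2)$ is concave, so that $\varphi(u)=-ug_0'(u)/g_0(u)$ is nondecreasing.

Let $u$ be a random variable with density proportional to $u^{2+\alpha}\prod_kg_0(t_ku)$ on $(0,\infty)$, and let $u'$ be an independent copy. By \eqref{eq:partial},
\[
\partial_iF_j^0=\frac{\operatorname{Cov}(u^2,\varphi(t_iu))}{2\,\E u^2}
=\frac{\E\big[(u^2-u'^2)(\varphi(t_iu)-\varphi(t_iu'))\big]}{4\,\E u^2}\ge0 .
\]
For $i=j-1$ we have $t_i=1$. The function $\varphi$ is not constant, since $\varphi(0)=0$ and $g_0$ tends to zero at infinity. On every bounded set $g_0(v)\ge e^{-Cv^2}$. Hence the density of $u$ is bounded below on each compact subset of $(0,\infty)$, uniformly over regular sequences. Also $\E u^2\le C$. Therefore $p_{j,j-1}\ge c_1>0$, and none of these constants depends on $h$.

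As $\|h-h_0\|_{L^1}\to0$ with $A$ fixed, $g\to g_0$ and $g'\to g_0'$ uniformly, because the tails of $h$ are uniformly exponentially small. The products in \eqref{eq:partial} for $g$ and for $g_0$ differ by at most $\sum_k\min\{\|g-g_0\|_\infty,Ct_k^2u^2\}$. For bounded $u$ this tends to zero, uniformly over regular sequences. The integrable bounds of Step 1 control large $u$. So $|b_{ji}|\le\zeta\theta^{j-i}$ for any prescribed $\zeta>0$, once $\zeta_0$ is small enough.

\emph{Step 3: Lemma \ref{lem:renewal} applies under (H2).} In this step the constants do not depend on $\nu\ge1$. Two summations by parts give $|\widehat h_l(\xi)|\le C(1+l|\xi|)^{-2}$. Hence $m_i(\xi)^2\le C(1+l_i|\xi|)^{-8}$ and $g(u)\le C(1+|u|)^{-8}$. Keeping only the factor with the largest length, we get $I_4(R_i)\le C\Lambda_i^{-\beta-2}$. Proposition \ref{pro:growth}, with $a=1/(2C_S)$, gives $L_i\le C\Lambda_i$. By \eqref{eq:lower}, $\Omega_i\le C/\Lambda_i$, and \eqref{eq:aa} yields $l_{i+1}\ge c\nu l_i$.

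Similarly $\Phi_\rho(u)^2\le g(u/\rho)$ and the proof of Lemma \ref{lem:rho} give $V(\rho)\le C\rho$ for $\rho\ge2$, while $V$ is bounded on $(1,2]$. So $\rho\ge c\nu$ as well. Along the segment we therefore have $t_i\le(c\nu)^{-(j-1-i)}$, and we may assume $c\nu\ge2$. For $i<j-1$ the numerator in \eqref{eq:partial} contains the factor $g(u)$, and so $|a_{ji}|\le C(c\nu)^{-(j-1-i)}$. Take $p_{j,j-1}=1$ and $b_{ji}=a_{ji}-p_{ji}$. Since $\sum_ib_{ji}=0$, we get $|b_{ji}|\le C\nu^{-1}2^{-(j-i)}$ for all $i<j$. For large $\nu$ the lemma applies, with $\theta=\frac12$.

\emph{Step 4: the lengths.} In both cases $|y_j-y_{j-1}|\le C\sum_{t\le j}\sigma^{j-t}\varepsilon_t$. Since $B^{t-j}l_j\le l_t\le Bl_j$, after decreasing $c$ we have
\begin{equation}\label{eq:increments}
|y_j-y_{j-1}|\le C\varepsilon_j .
\end{equation}
Regularity and $l_M\le Cn$ give $\sum_{j\le M}\varepsilon_j\le C$, so $|y_j|\le C$. This proves \eqref{eq:ratio}, and \eqref{eq:count} follows from $l_M\asymp n/K$. The event we have used does not depend on $\rho$. Fixing a large $K$ and letting $n\to\infty$ in \eqref{eq:count} shows that $\rho$ is unique.

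\emph{Step 5: the transfer functions.} Put $l=l_j$ and let $0\le u\le l/2$. Since the $y_i$ are bounded, $|l_{j-k}/l-\rho^{-k}|\le C\rho^{-k}|y_{j-k}-y_j|$. Compare the products \eqref{eq:transfer} and \eqref{eq:wavelet} factor by factor. Lemma \ref{lem:filter} and \eqref{eq:increments} give
\[
|\psi_j(u/l)-\Psi_\rho(u)|\le Cu\Big(\frac jl+\rho^{-j}+\sum_{t\le j}\rho^{t-j}\varepsilon_t\Big)\le Cu\,\varepsilon_j .
\]
Both $\psi_j(u/l)$ and $\Psi_\rho(u)$ are at most $Cu^2(1+u)^{-10}\le C/u$. So their difference is $O(\varepsilon_j^{1/2})$, which is \eqref{eq:collapse} after halving $c$.

\emph{Step 6: the energies.} The variables $|\gamma_q|^2$ are independent and exponential with mean one. By Bernstein's inequality, except with probability $C\exp(-cK^{1/3})$,
\[
\Big|\sum_{q=1}^k(|\gamma_q|^2-1)\Big|\le(k+K)^{2/3}\qquad\text{for all }k\ge1 .
\]
Put $T=n/l\ge cK$ and $H(u)=u^\alpha S_0(u/l)\psi_j(u/l)^2$. Then $l^{1+\alpha}\mathcal E_j(v)=\frac2T\sum_qH(q/T)|\gamma_q|^2$, with $q$ ranging as in the definition of $\mathcal E_j(v)$. The bound on $\psi_j$ in Step 5 and $|\frac{\mathrm d}{\mathrm du}\psi_j(u/l)|\le C$ give $|H|+|H'|\le C(1+u)^{-3}$. By summation by parts, replacing each $|\gamma_q|^2$ with $1$ causes an error $O(T^{-1/3})$. This estimate is deterministic on the event above, so it does not matter that $H$ depends on the noise. Replacing the sum with an integral causes an error $O(1/T)$. Finally, \eqref{eq:collapse} and the bounds of Step 5 give
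\[
|H(u)-S_0(0)u^\alpha\Psi_\rho(u)^2|\le C\varepsilon_j\,u^{\alpha+2}(1+u)^{-10},
\]
and the integral of $u^\alpha\Psi_\rho^2$ over $u>l/2$ is $O(1/l)$. This proves \eqref{eq:energy}.
\end{proof}

Since $l_j\asymp\rho^j$, the errors $\varepsilon_j$ decay exponentially in the distance of $j$ from the two ends of the decomposition. For any tolerance, the law therefore holds for all but a bounded number of IMFs, and it holds for a single realization of the noise. For white noise, \eqref{eq:energy} states that the energy of an IMF times its time scale $l_j$ is asymptotically constant. This is the analogue for IF of the relation found by Wu and Huang \cite{wu2004}.

Hypothesis (H1) allows every $\nu$ and $N$. It includes compactly supported filters whose transforms have zeros, such as Gaussians truncated far enough out. Hypothesis (H2) includes every admissible smooth compactly supported shape.

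Equation \eqref{eq:rho} describes, under these hypotheses, the dependence on the filter and on $\nu$ asked about in \cite{mvfif}. For a scale--concave shape, the bank is asymptotically dyadic exactly when $\nu=V(2)$. For a Gaussian shape of variance $\varsigma^2$ and $N=1$ we have $\Phi_\rho(u)=\exp(-4\pi^2\varsigma^2u^2/(\rho^2-1))$, and hence
\[
\rho=\sqrt{1+\frac{16\pi^2\varsigma^2\nu^2}{3+\alpha}} .
\]
Thus the ratio depends on the color of the noise. A bank tuned to be dyadic on white noise is, in this example, not dyadic for any other exponent $\alpha$.

\subsection{A filter without a limit ratio}

The hypotheses of Theorem \ref{thm:bank} cannot simply be dropped. A narrow spike in the shape can make the outer loop alternate between two regimes.

\begin{proposition}\label{pro:cycle}
Given $S=1$ and $N=1$, let $h(x)$ be proportional to $\lambda(x)+\lambda(\nu x)$, where $\lambda(x)=(1-2|x|)_+$ and $\nu$ is sufficiently large.

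Then, with the probability stated in Theorem \ref{thm:growth}, for all $1\le j\le M$
\[
l_j/l_{j-1}\asymp\nu\quad\text{if $j$ is odd},\qquad l_j/l_{j-1}\asymp\sqrt\nu\quad\text{if $j$ is even},
\]
where the implied constants in these two relations are absolute.
\end{proposition}

\begin{proof}
The shape is admissible with an absolute constant $A$, and all constants in this proof are absolute. On the event of Theorem \ref{thm:growth}, \eqref{eq:aa} gives $l_{j+1}\Omega_j\asymp\nu$. By \eqref{eq:rule}, $l_j\ge\nu$ for $j\ge1$.

For $L\ge1$ and $|\xi|\le\frac12$, the sum $\sum_x\lambda(x/L)e^{-2\pi i\xi x}$ is nonnegative by Poisson summation. It is at most $CL(1+L|\xi|)^{-2}$, and it is at least $cL$ when $|\xi|\le1/(4L)$. Apply this with $L=l_j$ and $L=l_j/\nu$. Since $m_j^2=\widehat h_{l_j}^{\,4}$, we get
\begin{equation}\label{eq:spike}
m_j(u/l_j)^2\le\frac C{(1+u)^8}+\frac{C\nu^{-4}}{(1+u/\nu)^8}\quad(0\le u\le l_j/2),\qquad
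m_j(u/l_j)^2\ge c\nu^{-4}\quad(0\le u\le\nu/4).
\end{equation}
Put $t_j=l_j/l_{j-1}$ and $J_p=l_j^{p+1}I_p(R_j)$. Then $\nu\le t_1\le C\nu$ and $t_{j+1}\asymp\nu(J_2/J_4)^{1/2}$. If $t_1,\ldots,t_j\ge2$, then Lemma \ref{lem:filter}(b) and \eqref{eq:spike} give $J_2\asymp1$ and $c\le J_4\le C\nu$. Hence $c\sqrt\nu\le t_{j+1}\le C\nu$. For large $\nu$, these bounds hold for all $j$ by induction.

If $t_j\le\nu^{3/4}$, then $j\ge2$, and \eqref{eq:spike} for the last two factors of $R_j$ gives
\[
J_4\le C\big(1+\nu^{-4}t_j^5+\nu^{-8}\nu^5\big)\le C .
\]
So $t_{j+1}\ge c_2\nu$ for an absolute $c_2\le1$. If instead $t_j\ge c_2\nu$, then $R_{j-1}(u/l_j)\ge\frac12$ for $u\le c\nu$, and \eqref{eq:spike} gives $J_4\ge c\nu^{-4}\nu^5$. So $t_{j+1}\le C\sqrt\nu\le\nu^{3/4}$. Starting from $t_1\ge\nu$, the two cases alternate.
\end{proof}

\section{Conclusions and Outlook}\label{sec:Conclusions}

We have analyzed the outer loop of DIF on Gaussian noise with a power law spectrum, keeping the feedback from the number of extrema to the filter length. With high probability, every admissible filter and every bounded inner loop produce geometrically growing lengths, logarithmically many IMFs and a frame with uniform bounds. Exact self--similarity is a finer property. It holds for a fixed number of inner iterations under (H1) or (H2), with the ratio given by \eqref{eq:rho} and the wavelet by \eqref{eq:wavelet}, and it fails for the filter of Proposition \ref{pro:cycle}.

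Several questions remain open. The thresholds $\zeta_0$ and $\nu_0$ are not explicit, so we have not decided whether the exact law holds for the Fokker--Planck filters of \cite{cicone2016} at the customary value $\nu=1.6$. When the number of inner iterations depends on the data, we have proved only Theorem \ref{thm:growth}.

Our estimates are informative only for large $K$. They do not describe the last IMFs that an implementation extracts from a remainder with a handful of extrema.

Finally, we expect similar results for non--Gaussian noise, but Lemma \ref{lem:classes} and Proposition \ref{pro:LLN} would need new proofs. For EMD itself the remainders are not given by Fourier multipliers, and our argument does not apply.

\begin{thebibliography}{99}

\bibitem{basu}
R.~Basu, A.~Dembo, N.~Feldheim, and O.~Zeitouni.
\newblock Exponential concentration for zeroes of stationary Gaussian processes.
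\newblock arXiv:1709.06760.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock {\em Concentration Inequalities}.
\newblock Oxford University Press, 2013.

\bibitem{imfogram}
A.~Cicone, W.~S. Li, and H.~Zhou.
\newblock New theoretical insights in the decomposition and time-frequency representation of nonstationary signals: the IMFogram algorithm.
\newblock arXiv:2205.15702.

\bibitem{cicone2016}
A.~Cicone, J.~Liu, and H.~Zhou.
\newblock Adaptive local iterative filtering for signal decomposition and instantaneous frequency analysis.
\newblock {\em Appl. Comput. Harmon. Anal.}, 41(2):384--411, 2016.

\bibitem{mvfif}
A.~Cicone and E.~Pellegrino.
\newblock Multivariate Fast Iterative Filtering for the decomposition of nonstationary signals.
\newblock arXiv:1902.04860.

\bibitem{onetwo}
A.~Cicone, S.~Serra-Capizzano, and H.~Zhou.
\newblock One or two frequencies? The Iterative Filtering answers.
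\newblock arXiv:2111.11741.

\bibitem{ciconezhou}
A.~Cicone and H.~Zhou.
\newblock Numerical analysis for Iterative Filtering with new efficient implementations based on FFT.
\newblock arXiv:1802.01359.

\bibitem{flandrin2004}
P.~Flandrin, G.~Rilling, and P.~Gon\c{c}alv\`es.
\newblock Empirical mode decomposition as a filter bank.
\newblock {\em IEEE Signal Process. Lett.}, 11(2):112--114, 2004.

\bibitem{kedem}
S.~He and B.~Kedem.
\newblock Higher order crossings spectral analysis of an almost periodic random sequence in noise.
\newblock {\em IEEE Trans. Inform. Theory}, 35(2):360--370, 1989.

\bibitem{huang1998}
N.~E. Huang et al.
\newblock The empirical mode decomposition and the Hilbert spectrum for nonlinear and non-stationary time series analysis.
\newblock {\em Proc. R. Soc. Lond. A}, 454:903--995, 1998.

\bibitem{lin2009}
L.~Lin, Y.~Wang, and H.~Zhou.
\newblock Iterative filtering as an alternative algorithm for empirical mode decomposition.
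\newblock {\em Adv. Adapt. Data Anal.}, 1(4):543--560, 2009.

\bibitem{lindeberg}
T.~Lindeberg.
\newblock Scale-space behaviour of local extrema and blobs.
\newblock {\em J. Math. Imaging Vision}, 1:65--99, 1992.

\bibitem{nazarov}
F.~Nazarov and M.~Sodin.
\newblock On the number of nodal domains of random spherical harmonics.
\newblock {\em Amer. J. Math.}, 131(5):1337--1357, 2009.

\bibitem{priya}
L.~Priya.
\newblock Overcrowding estimates for zero count and nodal length of stationary Gaussian processes.
\newblock arXiv:2012.10857.

\bibitem{schoenberg}
I.~J. Schoenberg.
\newblock On P\'olya frequency functions I.
\newblock {\em J. Analyse Math.}, 1:331--374, 1951.

\bibitem{wu2004}
Z.~Wu and N.~E. Huang.
\newblock A study of the characteristics of white noise using the empirical mode decomposition method.
\newblock {\em Proc. R. Soc. Lond. A}, 460:1597--1611, 2004.

\bibitem{wu2009}
Z.~Wu and N.~E. Huang.
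\newblock Ensemble empirical mode decomposition: a noise-assisted data analysis method.
\newblock {\em Adv. Adapt. Data Anal.}, 1(1):1--41, 2009.

\end{thebibliography}
\end{document}
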